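# Short Proofs of the PAC Bounds for Reinforcement Learning in Finite MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs of the sample-complexity bounds of Strehl, Li, and Littman (2009). One supermartingale along the agent's actual trajectory replaces the usual auxiliary MDP, truncated horizon, and count of escape events. For Delayed Q-learning, what remains is Hoeffding's inequality and a telescoping sum. The argument improves that algorithm's bound from $\tilde O(SA/(\varepsilon^4(1-\gamma)^8))$ to $\tilde O(SA/(\varepsilon^3(1-\gamma)^6))$. It also restores a term without which the published heuristic-dependent bound is false. The same supermartingale gives the general PAC-MDP theorem and the bound for R-MAX. The lower bound $\Omega(SA\varepsilon^{-2}\ln(S/\delta))$ follows by averaging one change-of-measure inequality.

**Keywords:** reinforcement learning, PAC-MDP, sample complexity, Delayed Q-learning, supermartingales

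## 1. Introduction

An agent in an unknown Markov Decision Process (MDP) must sometimes act badly in order to learn. PAC-MDP analysis bounds how often this happens during one infinite run. A standard reference is Strehl, Li, and Littman (2009), abbreviated SLL below. They prove a general sufficient condition for such bounds (their Theorem 10), apply it to R-MAX (Theorem 11) and Delayed Q-learning (Theorem 16), and give a lower bound (Theorem 26). Our principal aim is a simpler proof of Theorem 16, whose argument is the longest. We prove the other three results as well.

The rest of this section states the results, fixes notation, and reviews earlier work. Section 2 describes the algorithms, Section 3 proves the upper bounds, and Section 4 proves the lower bound. The entire proof for Delayed Q-learning consists of Theorem 2 and Section 3.3.

### 1.1 Main Results

Let $U\le V_{\max}$ be the admissible heuristic given to the algorithm, and let

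$$G:=\{(s,a): U(s,a)\ge V^*(s)\}.$$

We show that Delayed Q-learning, with parameters of the orders prescribed by SLL, has sample complexity

$$O\left(\frac{V_{\max}(1+\gamma V_{\max})^2\,|G|}{\varepsilon^3(1-\gamma)^3}\,\ln\frac{SA}{\delta\varepsilon(1-\gamma)}\right).\tag{1}$$

In the worst case this is $\tilde O(SA/(\varepsilon^3(1-\gamma)^6))$, where $\tilde O$ hides logarithms. The bound printed by SLL is

$$O\left(\frac{V_{\max}(1+\gamma V_{\max})^2\,\Psi}{\varepsilon^4(1-\gamma)^4}\,\ln\frac1\delta\,\ln\frac1{\varepsilon(1-\gamma)}\,\ln\frac{SA}{\delta\varepsilon(1-\gamma)}\right),\qquad \Psi:=\sum_{s,a}[U(s,a)-V^*(s)]_+ .\tag{2}$$

Here $[x]_+=\max(x,0)$, and logarithms inside $O(\cdot)$ are read as at least 1.

**Equation 2 needs a correction.** Take one state and $A$ actions, of which one pays 1 and the others pay 0. The heuristic $U\equiv1/(1-\gamma)=V^*$ is admissible and gives $\Psi=0$. Yet for some placement of the paying action, the algorithm's first $A-1$ actions all pay 0, and each is a mistake when $\varepsilon<1$.

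The cause is that SLL's Lemma 25 does not count the last update of a pair, which may take its value below $V^*(s)$. Counting it replaces $\Psi$ by $\Psi+\varepsilon(1-\gamma)|G|$, up to constants. Equation 1 implies this corrected bound in all cases. It implies Equation 2 as printed whenever $\Psi\ge\varepsilon(1-\gamma)|G|$.

For R-MAX, with $G_\varepsilon:=\{(s,a):U(s,a)\ge V^*(s)-\varepsilon\}$, we obtain

$$O\left(\frac{V_{\max}(1+V_{\max})^2\,|G_\varepsilon|}{\varepsilon^3(1-\gamma)^3}\Big(S+\ln\frac{SA}{\delta}\Big)\right).\tag{3}$$

For $V_{\max}\ge1$, this is SLL's bound with two logarithmic factors removed.[^1] One input differs. We run value iteration with a tolerance of order $\varepsilon(1-\gamma)$, whereas SLL state one of order $\varepsilon$. We make no claim for the coarser tolerance. The choice affects only a logarithm in the number of sweeps.

[^1]: SLL write $V_{\max}^3$, which cannot hold for very small $V_{\max}$. Take $\gamma=0$, one state, and two Bernoulli actions with means $0$ and $V_{\max}=2\varepsilon$. With probability at least $1/2$, the first $\lfloor 1/(4\varepsilon)\rfloor$ rewards are all zero. For one labeling of the actions this forces $\Omega(1/\varepsilon)$ mistakes, while their bound is $O(\ln(1/\varepsilon))$ for fixed $\delta$.

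Finally, we prove the lower bound $\Omega(SA\varepsilon^{-2}\ln(S/\delta))$ for every deterministic algorithm and every $\gamma$. SLL also assume that the policy changes only at the most recently visited state. We do not need that assumption.

### 1.2 Markov Decision Processes and Admissible Heuristics

The MDP has $S$ states, $A$ actions, transition probabilities $T(s'|s,a)$, random rewards in $[0,1]$ with means $R(s,a)$, and discount factor $\gamma\in[0,1)$. The *backup* of a function $f$ on states is

$$\mathcal Bf(s,a):=R(s,a)+\gamma\sum_{s'}T(s'|s,a)f(s').$$

It is monotone in $f$. The optimal values satisfy $Q^*=\mathcal BV^*$ and $V^*(s)=\max_aQ^*(s,a)$. An *admissible heuristic* is a function $U$ with $Q^*\le U\le V_{\max}$, where $0<V_{\max}\le1/(1-\gamma)$.

### 1.3 PAC-MDP Model

The *history at time $t$* is $(s_1,a_1,r_1,\dots,s_t)$, and $\mathbf E_t$ denotes expectation conditional on it. As in SLL, an algorithm chooses $a_t$ as a function of this history. The value of its nonstationary policy at time $t$, written $V^{\mathcal A_t}(s_t)$ by SLL, is

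$$W_t:=\mathbf E_t\sum_{j\ge0}\gamma^jr_{t+j}=\mathbf E_t[r_t+\gamma W_{t+1}].$$

**Definition 1** (Kakade, 2003) *Timestep $t$ is a **mistake** if $W_t<V^*(s_t)-\varepsilon$. The **sample complexity** of a run is its number of mistakes.*

Throughout, $0<\varepsilon<1/(1-\gamma)$ and $0<\delta<1$.

### 1.4 Related Work

R-MAX is due to Brafman and Tennenholtz (2002), and Delayed Q-learning to Strehl et al. (2006). Following Kearns and Singh (2002) and Kakade (2003), SLL compare the agent over a finite window with a stationary policy in an auxiliary MDP. They then count escapes from a set of known pairs. Their proof of Theorem 16 uses their Theorem 10 and eight lemmas. We keep, and reprove, their count of attempted updates and their induction for optimism.

The closest work to our upper bounds is that of Zhang, Zhou, and Ji (2020), who reduce sample complexity to a sum of clipped Bellman residuals. We take that idea from them. See also Simchowitz and Jamieson (2019) for clipping, and Pazis, Parr, and How (2016) for PAC analysis through Bellman errors. The reduction of Zhang et al. truncates the horizon and uses a bound on the number of policy changes. Dong et al. (2019) treat the nonstationary policy directly, using finite windows and two dyadic decompositions. Our Theorem 2 needs none of these devices.

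One-step recursions along the trajectory are familiar from discounted regret analysis (Liu and Su, 2020; He, Zhou, and Gu, 2020). A charging of value decreases to boundedly many visits, similar to that in Lemma 7, appears in Wang (2026).

Better rates than Equation 1 are known for other algorithms (Szita and Szepesvári, 2010; Zhang et al., 2020). For Delayed Q-learning itself, we know of no earlier bound with cubic dependence on $1/\varepsilon$. That exponent matches the examples of Dong et al. (2019, Theorem 2).

Our lower bound, like SLL's, uses copies of the bandit problem of Mannor and Tsitsiklis (2004). The change of measure is standard (Garivier, Ménard, and Stoltz, 2019). Cheu, Sundaram, and Ullman (2017) prove a closely related bound for identifying the best arms of many bandits at once. Lattimore and Hutter (2012) obtain an additional factor $(1-\gamma)^{-3}$, with $\ln(1/\delta)$ in place of $\ln(S/\delta)$.

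## 2. Algorithms

Both algorithms take an integer $m\ge1$ and a tolerance $\varepsilon_1>0$. Each keeps a table $Q$, initially $U$, and acts greedily with a fixed rule for ties. We write $Q_t$ for the table just before the $t$th action, and $V_t(s):=\max_aQ_t(s,a)$. Thus $V_t(s_t)=Q_t(s_t,a_t)$.

### 2.1 R-MAX

A state-action pair becomes *known* after $m$ visits. For a known pair, $\hat{\mathcal B}f(s,a)$ is the average of $r+\gamma f(s')$ over its first $m$ observed outcomes $(r,s')$. Whenever a pair becomes known, R-MAX performs

$$\ell:=\left\lceil\frac1{1-\gamma}\ln\frac1{\varepsilon_1(1-\gamma)}\right\rceil$$

sweeps of value iteration. A sweep passes through the known pairs in a fixed order and sets $Q(s,a)\leftarrow\hat{\mathcal B}V(s,a)$, with $V$ computed from the current table. Unknown pairs keep their initial values.

### 2.2 Delayed Q-learning

Delayed Q-learning collects the visits to each pair into *batches* of $m$. On visiting $(s,a)$ at time $t$, it proceeds as follows.

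1. If the pair has no open batch, one is opened, with one exception. If the pair has had a batch before, and no entry of $Q$ has changed since its latest batch began, the visit is *skipped*.
2. Unless the visit is skipped, the target $y_t:=r_t+\gamma V_t(s_{t+1})$ is added to the open batch.
3. If the batch now holds $m$ targets, it is closed. If their mean $\bar y$ satisfies $Q(s,a)-\bar y\ge2\varepsilon_1$, the algorithm makes the *update* $Q(s,a)\leftarrow\bar y+\varepsilon_1$.

This is SLL's Algorithm 2. Their *LEARN* flags and timestamps implement the exception in step 1.

## 3. PAC-MDP Analysis

We first prove a general inequality and then apply it to each algorithm. Two classical facts are used.

- **Ville's inequality** (Ville, 1939). If $(Z_t)$ is a nonnegative supermartingale with $Z_1\le z$, then $\sup_tZ_t\le z/\delta$ with probability at least $1-\delta$.
- **Hoeffding's inequality** in martingale form (Hoeffding, 1963; Azuma, 1967). Let $y_t\in[0,L]$ be determined by the history at time $t+1$. Suppose the history at time $t$ determines whether $t$ is *selected*. The probability that at least $m$ timesteps are selected, and the average of $y_t-\mathbf E_ty_t$ over the first $m$ exceeds $\eta$ in absolute value, is at most $2e^{-2m\eta^2/L^2}$.

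### 3.1 General Framework

Suppose an estimate exceeds the agent's true value. Because of discounting, the excess must grow in expectation unless a Bellman residual or a lowering of the estimate accounts for it. The excess is also bounded. The following theorem turns these two observations into a count.

**Theorem 2** *Run any algorithm in any MDP, and let $\alpha,D>0$. For each $t$, let $f_t$ be a function from states to $[0,D]$ that is determined by the history at time $t$. Define*

$$c_t:=\big[f_t(s_t)-\mathcal Bf_t(s_t,a_t)-(1-\gamma)\alpha\big]_+,\qquad d_t:=\big[f_t(s_{t+1})-f_{t+1}(s_{t+1})\big]_+ .$$

*With probability at least $1-\delta$, the number of timesteps with $W_t<f_t(s_t)-2\alpha$ is at most*

$$\frac{4\sum_tc_t+2\sum_td_t+2D\ln(2/\delta)}{\alpha(1-\gamma)} .$$

**Proof** Let $X_t:=[f_t(s_t)-W_t-\alpha]_+$ and $Y_t:=[f_t(s_{t+1})-W_{t+1}-\alpha]_+$. Both lie in $[0,D]$. Since $\mathcal Bf_t(s_t,a_t)-W_t=\gamma\,\mathbf E_t[f_t(s_{t+1})-W_{t+1}]$, we have

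$$X_t\le c_t+\gamma\,\mathbf E_tY_t .$$

Multiplying by $2-\gamma$ and using $\gamma(2-\gamma)\le1$ gives $\mathbf E_tY_t\ge X_t+(1-\gamma)X_t-2c_t$. Also, $Y_t\le X_{t+1}+d_t$. The quantities $2D-X_t$ and $2D-Y_t$ lie in $[D,2D]$, so these two inequalities and $1+x\le e^x$ yield

$$\mathbf E_t[2D-Y_t]\le(2D-X_t)\exp\Big(\frac{4c_t-(1-\gamma)X_t}{2D}\Big),\qquad 2D-X_{t+1}\le(2D-Y_t)\,e^{d_t/D}.$$

Therefore

$$Z_t:=(2D-X_t)\exp\Big(\frac1{2D}\sum_{u<t}\big((1-\gamma)X_u-4c_u-2d_u\big)\Big)$$

is a nonnegative supermartingale with $Z_1\le2D$. Its first factor is at least $D$. By Ville's inequality, with probability at least $1-\delta$ the sum over $u<t$ is at most $2D\ln(2/\delta)$ for every $t$. Each timestep being counted has $X_t>\alpha$, and the bound follows. ■

The theorem does not assume optimism. It can therefore be combined with other high-probability events by a union bound, without conditioning on them.

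SLL's Theorem 10 is a special case, which we record although it is not needed later. Consider a greedy algorithm with tables $Q_t\le V_{\max}$ and greedy policies $\pi_t$. Let $K_t$ be a set of pairs determined by the history at time $t$. Call $t$ *active* if $Q$ changes at time $t$ or $(s_t,a_t)\notin K_t$, and assume $K_{t+1}=K_t$ at all other times. Let $F_t(s)$ be the expected discounted return from following $\pi_t$ from $s$ until the first pair outside $K_t$, whose $Q_t$-value is paid as a final reward. This is the value of $\pi_t$ in SLL's known state-action MDP.

**Corollary 3** *Suppose that, with probability at least $1-\delta$, at most $\zeta$ timesteps are active and $V^*-\varepsilon\le V_t\le F_t+\varepsilon$ for all $t$. Then, with probability at least $1-2\delta$, the number of timesteps with $W_t<V^*(s_t)-4\varepsilon$ is at most*

$$\frac{V_{\max}\,(12\zeta+4\ln(2/\delta))}{\varepsilon(1-\gamma)} .$$

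**Proof** We have $F_t\le V^*+V_{\max}\le2V_{\max}$. Apply Theorem 2 with $f_t=[F_t]_+$, $D=2V_{\max}$, and $\alpha=\varepsilon$. At an inactive timestep, $F_t(s_t)=\mathcal BF_t(s_t,a_t)$ and $F_{t+1}=F_t$, so $c_t=d_t=0$. At an active one, $c_t,d_t\le D$. Finally, the hypothesis gives $f_t\ge V^*-2\varepsilon$. ■

For $\zeta\ge1$ this implies SLL's bound, in which $\zeta$ is multiplied by $\ln\frac1\delta\,\ln\frac1{\varepsilon(1-\gamma)}$.

### 3.2 Analysis of R-MAX

The next theorem gives Equation 3.

**Theorem 4** *Run R-MAX with*

$$\varepsilon_1=\frac{\varepsilon(1-\gamma)}6,\qquad m=\left\lceil\frac{(1+2V_{\max})^2}{2\varepsilon_1^2}\ln\frac{2^{S+2}SA}{\delta}\right\rceil .$$

*With probability at least $1-\delta$, it makes at most $48\,mV_{\max}|G_\varepsilon|/(\varepsilon(1-\gamma))$ mistakes.*

**Proof** Assume $\varepsilon\le V_{\max}$, since otherwise there are no mistakes. Put $\alpha=\varepsilon/3$ and $D=2V_{\max}$. With probability at least $1-\delta/2$, every pair that becomes known satisfies

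$$|\hat{\mathcal B}f(s,a)-\mathcal Bf(s,a)|\le\varepsilon_1\quad\text{for all }f\in[0,D]^S.\tag{4}$$

Indeed, the difference is affine in $f$, so it suffices to apply Hoeffding's inequality to each pair and each of the $2^S$ vertices of the cube. Assume Equation 4 from now on.

The inequalities $Q^*-\alpha\le Q\le Q^*+V_{\max}$ hold initially. Each assignment preserves them, because Equation 4 with $f=V^*$ places the new value between $Q^*-\varepsilon_1-\gamma\alpha$ and $Q^*+\varepsilon_1+\gamma V_{\max}$. Hence $V^*-\alpha\le V_t\le D$. At the first visit to a pair, $U(s,a)=V_t(s)\ge V^*(s)-\alpha$, so only pairs in $G_\varepsilon$ are visited.

All entries stay in $[0,1/(1-\gamma)]$, and a sweep is a $\gamma$-contraction of the known entries in the maximum norm. The last sweep therefore moves each entry by at most $\gamma^{\ell-1}/(1-\gamma)$. Each known entry was thus computed from a table within this distance of the final one. It follows that, on known pairs,

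$$Q_t\le\hat{\mathcal B}V_t+\frac{\gamma^\ell}{1-\gamma}\le\mathcal BV_t+2\varepsilon_1=\mathcal BV_t+(1-\gamma)\alpha .$$

Apply Theorem 2, with failure probability $\delta/2$, to $f_t=\min(V_t,D)$. Under Equation 4 we have $f_t=V_t$, and every mistake satisfies $W_t<f_t(s_t)-2\alpha$. Moreover, $c_t=0$ at visits to known pairs, and $d_t=0$ unless a pair becomes known. So $\sum c_t\le Dm|G_\varepsilon|$ and $\sum d_t\le D|G_\varepsilon|$. The bound follows because $\ln(4/\delta)\le m$ and $|G_\varepsilon|\ge1$. ■

### 3.3 Analysis of Delayed Q-learning

We now prove Equation 1. Define

$$J:=SA\Big(1+\frac{SAV_{\max}}{\varepsilon_1}\Big),\qquad \Phi:=\sum_{(s,a)\in G}\big(U(s,a)-Q^*(s,a)\big)\le V_{\max}|G| .$$

**Theorem 5** *Run Delayed Q-learning with*

$$\varepsilon_1=\frac{\varepsilon(1-\gamma)}6,\qquad m=\left\lceil\frac{(1+\gamma V_{\max})^2}{2\varepsilon_1^2}\ln\frac{4J}{\delta}\right\rceil .$$

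*With probability at least $1-\delta$, its number of mistakes is at most*

$$\frac{20\,m\Phi+4V_{\max}\ln(4/\delta)}{\varepsilon(1-\gamma)}\le\frac{24\,mV_{\max}|G|}{\varepsilon(1-\gamma)} .$$

We will apply Theorem 2 to $f_t=V_t$. The first lemma says that every batch acts as an approximate backup, whether or not it ends in an update.

**Lemma 6** *With probability at least $1-\delta/2$, both of the following hold.*

*(i) $Q_t\ge Q^*$ for all $t$.*

*(ii) If a batch of $(s,a)$ begins at time $k$, then $Q(s,a)\le\mathcal BV_k(s,a)+3\varepsilon_1$ at all times after it closes.*

**Proof** An update lowers an entry by at least $\varepsilon_1$ and leaves it nonnegative. So $Q_t$ and $V_t$ are nonincreasing in $t$, and there are at most $SAV_{\max}/\varepsilon_1$ updates. Some update occurs between the beginnings of any two successive batches of a pair. Each pair therefore has at most $J/(SA)$ batches.

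The targets lie in $[0,1+\gamma V_{\max}]$ and satisfy $\mathbf E_ty_t=\mathcal BV_t(s_t,a_t)$. The history at time $t$ determines whether $t$ belongs to the $j$th batch of a given pair. Apply Hoeffding's inequality to each of the at most $J$ choices of pair and $j$, and use the monotonicity of $V_t$. With probability at least $1-\delta/2$, every batch that begins at some time $k$ and closes at some time $k'$ satisfies

$$\mathcal BV_{k'}(s,a)-\varepsilon_1\le\bar y\le\mathcal BV_k(s,a)+\varepsilon_1 .$$

If $Q_{k'}\ge Q^*$, the left inequality gives $\bar y+\varepsilon_1\ge Q^*(s,a)$, so (i) follows by induction. Once the batch closes, $Q(s,a)\le\bar y+2\varepsilon_1$ with or without an update. The right inequality then gives (ii). ■

The second lemma is deterministic. It charges the residual at a visit to the decrease of that pair's value over its next $2m$ visits.

**Lemma 7** *Suppose (i) and (ii) hold. Let $t_1<t_2<\cdots$ be the finite or infinite sequence of visits to a pair $(s,a)$. Then*

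$$\sum_j\big[Q_{t_j}(s,a)-\mathcal BV_{t_j}(s,a)-3\varepsilon_1\big]_+\le2m\,\big(U(s,a)-Q^*(s,a)\big).$$

**Proof** Put $q_j:=Q_{t_j}(s,a)$, or $q_j:=Q^*(s,a)$ if there is no $j$th visit. By (i), this sequence is nonincreasing and lies in $[Q^*(s,a),U(s,a)]$. We claim that for every visit $j$,

$$q_{j+2m}\le\mathcal BV_{t_j}(s,a)+3\varepsilon_1 .\tag{5}$$

If there is no visit $j+2m$, this follows from (i). Otherwise, one of the visits $j,\dots,j+m-1$ finds no batch open, say at time $u$. Either this visit opens a batch, or it is skipped because the table is unchanged since the previous batch began. In both cases, some batch of $(s,a)$ begins at a time $k$ with $V_k=V_u\le V_{t_j}$ and closes before visit $j+2m$. Now (ii) gives Equation 5.

The $j$th summand is therefore at most $q_j-q_{j+2m}$. These differences telescope in each of the $2m$ residue classes of $j$. ■

**Proof** (of Theorem 5) Apply Theorem 2 with $f_t=V_t$, $D=V_{\max}$, $\alpha=\varepsilon/2$, and failure probability $\delta/2$. With probability at least $1-\delta$, its conclusion holds together with (i) and (ii).

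By (i), every mistake has $W_t<V_t(s_t)-2\alpha$. Also, $U(s_t,a_t)\ge V_t(s_t)\ge V^*(s_t)$, so only pairs in $G$ are visited. Since $(1-\gamma)\alpha=3\varepsilon_1$, Lemma 7 gives $\sum_tc_t\le2m\Phi$. Since $V_t$ is nonincreasing and stays above $V^*$,

$$\sum_td_t\le\sum_s\Big(\max_aU(s,a)-V^*(s)\Big)\le\Phi .$$

Substituting in Theorem 2 gives the first bound. The second follows from $\ln(4/\delta)\le m$ and $|G|\ge1$. ■

## 4. The Lower Bound

The factor $\ln S$ comes from a count. Each MDP in the family below can be confused with about $S/2$ others, and these disjoint errors must share a total probability of $\delta$.

**Theorem 8** *Let $S\ge1$, $A\ge2$, $\gamma\in[0,1)$, $\varepsilon\le1/12$, and $\delta\le1/16$. Suppose a deterministic algorithm makes at most $n$ mistakes, with probability at least $1-\delta$, in every MDP with $S$ states, $A$ actions, and discount factor $\gamma$. Then*

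$$n+1\ge\frac{SA}{512\,\varepsilon^2}\ln\frac{S}{8\delta}=\Omega\Big(\frac{SA}{\varepsilon^2}\ln\frac S\delta\Big).$$

We may take $n$ to be an integer. Number the actions $0,\dots,A-1$. For each map $\theta$ from states to actions, define an MDP $M_\theta$ in which the states follow a fixed cycle, whatever the agent does. Rewards are Bernoulli. In state $s$, action $a$ has mean

$$\tfrac12+2\varepsilon\ \text{ if }a=0,\qquad \tfrac12+4\varepsilon\ \text{ if }a=\theta(s)\ne0,\qquad \tfrac12\ \text{ otherwise.}$$

All these MDPs have the same start state and the heuristic $U\equiv1/(1-\gamma)$. Write $\Pr_\theta$ for the law of the run in $M_\theta$.

Let $\tau_\theta$ be the $(n+1)$st timestep with $a_t\ne\theta(s_t)$, and let $E_\theta$ be the event $\tau_\theta=\infty$. In $M_\theta$, every such timestep is a mistake, because $W_t\le Q^*(s_t,a_t)\le V^*(s_t)-2\varepsilon$. Hence $\Pr_\theta(E_\theta)\ge1-\delta$. The events $E_\theta$ are pairwise disjoint, since every state is visited infinitely often.

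Let $N_\theta(s,a)$ be the expected number of visits to $(s,a)$ at times $t\le\tau_\theta$ in $M_\theta$.

**Lemma 9** *Suppose $\theta(s)=0$, and let $\theta'$ be obtained by changing $\theta(s)$ to $a\ne0$. Then*

$$\Pr\nolimits_{\theta'}(E_\theta)\ge\tfrac14\exp\big(-128\,\varepsilon^2N_\theta(s,a)\big).$$

**Proof** We use the chain rule and the data-processing inequality for relative entropy (Cover and Thomas, 2006). The two MDPs differ only in the reward at $(s,a)$. The relative entropy of that reward under $\theta$ with respect to $\theta'$ is $-\frac12\ln(1-64\varepsilon^2)\le64\varepsilon^2$.

Fix an integer $h$, and stop the run after timestep $\min(\tau_\theta,h)$. By the chain rule, the relative entropy of the stopped run is at most $64\varepsilon^2N_\theta(s,a)$. The stopped run determines whether $\tau_\theta>h$. Let $p\ge\frac12$ and $q$ be the probabilities of this event under $\theta$ and $\theta'$. Data processing gives

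$$64\varepsilon^2N_\theta(s,a)\ge p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}\ge\frac12\ln\frac1q-\ln2 .$$

Solve for $q$ and let $h\to\infty$. ■

**Proof** (of Theorem 8) Let $k=\lfloor S/2\rfloor$. We average Lemma 9 over all triples $(\theta,s,a)$ in which $\theta$ has exactly $k$ nonzero entries, $\theta(s)=0$, and $a\ne0$.

First group the triples by $\theta$. Each group has $(S-k)(A-1)\ge SA/4$ members, whose values $N_\theta(s,a)$ sum to at most $n+1$. So the average of $N_\theta(s,a)$ is at most $4(n+1)/(SA)$.

Next group them by $\theta'$. Each group has $k+1\ge S/2$ members, whose events $E_\theta$ are disjoint from one another and from $E_{\theta'}$. So the average of $\Pr_{\theta'}(E_\theta)$ is at most $2\delta/S$.

By convexity of the exponential,

$$\frac{2\delta}S\ge\frac14\exp\Big(-\frac{512\,\varepsilon^2(n+1)}{SA}\Big),$$

which rearranges to the stated inequality. Finally, $S/\delta\ge16$ implies $\ln(S/(8\delta))\ge\frac14\ln(S/\delta)$. ■

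## 5. Conclusion

All three upper bounds follow from one inequality, which counts mistakes by the Bellman residuals and value decreases met along the run. Charging each residual by its size, rather than counting escapes, both shortens the analysis of Delayed Q-learning and sharpens it. SLL's worst-case bounds for the two algorithms were incomparable. Under the present analysis, Delayed Q-learning keeps its linear dependence on $S$ and has the same powers of $1/\varepsilon$ and $1/(1-\gamma)$ as their bound for R-MAX.
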